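# Exact Rate of Convergence of the Minimum $L_1$-norm Estimator for Ornstein-Uhlenbeck Type Processes Driven by a Hermite Process

Claude

*Autonomous unpublished manuscript*

**Abstract:** For an Ornstein-Uhlenbeck type process driven by a Hermite process of any order with noise level $\varepsilon$, we show that the normalized minimum $L_1$-norm estimator of the drift converges in mean at the exact rate $\varepsilon$. We also obtain a non-uniform Berry-Esseen bound of order $\varepsilon$, a bounded density for the limit law, and the exact exponential order of the deviation probabilities.

## 1 Introduction

We study the speed of convergence, as $\varepsilon\to0$, of the minimum $L_1$-norm estimator $\hat\theta_\varepsilon$ of the parameter $\theta$ in the equation

$$dX_t=\theta X_t\,dt+\varepsilon\,dZ_t^{q,H},\qquad X_0=x_0,\quad 0\le t\le1.\tag{1.1}$$

Here $Z^{q,H}$ is the Hermite process of order $q\ge1$ and index $H\in(\frac12,1)$. Let $\theta_0$ be the true value and put $u_\varepsilon=\varepsilon^{-1}(\hat\theta_\varepsilon-\theta_0)$.

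Kutoyants and Pilibossian (1994) found the limit of $u_\varepsilon$ for Wiener noise. Prakasa Rao (2005) treated fractional Brownian motion. Prakasa Rao (2022) treated general Gaussian noise, with a Gaussian upper bound for the deviation probabilities. Diop and Yode (2010) and Shen and Xu (2014) examined the limit variable over long observation intervals. The closest work is Prakasa Rao (2025), where it is shown for the model (1.1) that $P(|\hat\theta_\varepsilon-\theta_0|>\delta)=O(\varepsilon)$ and that $u_\varepsilon$ converges in probability to a minimizer $\zeta$ of a random convex function. To our knowledge, no rate has been obtained in this limit theorem, even for $q=1$. Regularity of densities of Hermite processes and their Wiener integrals is studied in Loosveldt et al. (2025) and Moldavskaya (2026), but $\zeta$ is a nonsmooth functional of the whole path.

Our main result, Theorem 5.1, gives

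$$c\varepsilon\le E|u_\varepsilon-\zeta|\le C\varepsilon,\qquad |P(u_\varepsilon\le u)-P(\zeta\le u)|\le C\varepsilon e^{-c|u|^{1/q}}$$

for all $q,H,\theta_0$ and small $\varepsilon$. For large $\theta_0$, the order $\varepsilon$ is exact for the Kolmogorov distance as well. Theorem 4.1 replaces the deviation bound $O(\varepsilon)$ by two-sided exponential bounds.

The difficulty is that $\zeta$ is the median of an occupation measure, and a median is unstable when little mass lies near it. We control this by two integrations by parts. The first uses a random direction in which the whole path increases, in the spirit of the work of Florit and Nualart (1995) on suprema. The second uses time changes of the underlying white noise. Differentiation along measure-preserving transformations is a known device (cf. Zakai (2003)), and time changes were used on Poisson space by Carlen and Pardoux (1990).

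## 2 Hermite Processes

Let $W$ be an isonormal Gaussian process on $L^2(R)$, with multiple integrals $I_j^W$, and let $\mathcal F_s$ be generated by the noise on $(-\infty,s]$. We write $D$ for the Malliavin derivative, $D^*$ for its adjoint, and $\|\cdot\|_{1,p}$ for the norm of $\mathbb D^{1,p}$ (cf. Nualart (2006)). Put

$$\gamma=\frac{1-H}{q},\qquad z_s(x)=(s-x)_+^{-1/2-\gamma}.$$

**Definition 2.1:** The Hermite process is $Z_t^{q,H}=c(q,H)I_q^W(\int_0^tz_s^{\otimes q}ds)$, where $c(q,H)>0$ makes the variance equal to one at $t=1$.

Fix $\theta_0\in R$ and $x_0\ne0$. Let $b(s)=c(q,H)x_0^{-1}e^{-\theta_0s}$ and

$$M_t^{(j)}=I_j^W\Big(\int_0^tb(s)z_s^{\otimes j}ds\Big),\quad0\le j\le q,\qquad M_t=M_t^{(q)}=\frac1{x_0}\int_0^te^{-\theta_0s}dZ_s^{q,H}.$$

The last integral is the Wiener integral of Maejima and Tudor (2007). Since $\int z_sz_t\,dx$ is a constant multiple of $|t-s|^{-2\gamma}$,

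$$\|M_t^{(j)}-M_s^{(j)}\|_2\le C(q,H)\max_{[s,t]}|b|\,(t-s)^{1-j\gamma}.\tag{2.1}$$

Unless stated otherwise, the positive constants $c,C,C_p$ may depend on $q,H,\theta_0,x_0$ and the parameter set.

We use hypercontractivity: $\|G\|_p\le(p-1)^{q/2}\|G\|_2$ for $p\ge2$ and every real or Hilbert space valued $G$ in the sum of the chaoses of order at most $q$ (cf. Janson (1997), Chapter 5). The next two lemmas are standard consequences. A splitting of the noise like that in Lemma 2.2 appears in Ayache (2020).

**Lemma 2.1:** Let $\{N_t,0\le t\le1\}$ lie in a chaos of order at most $q$, with $N_0=0$ and $\|N_t-N_s\|_2\le A|t-s|^H$. For its continuous version, put $N^*=\sup_t|N_t|$ and $[N]=\sup_{s\ne t}|N_t-N_s|/|t-s|^{1/2}$. Then

$$P([N]\ge Ay)\le Ce^{-cy^{2/q}}\quad(y>0),\qquad\|N^*\|_{1,p}\le C_pA,$$

with constants depending only on $q,H$ and, for $C_p$, on $p$.

**Proof:** Hypercontractivity and dyadic chaining give $\|[N]\|_p\le CAp^{q/2}\sum_n2^{n(1/2+1/p-H)}$. The series is bounded for large $p$, so Markov's inequality, optimized in $p$, gives the first bound. The same chaining applies to $DN_t$. Hence the maxima of $|N_t|$ over finite sets have $\mathbb D^{1,p}$ norm at most $C_pA$. Weak compactness gives the second bound. ∎

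In particular, $K=[M]$ satisfies $P(K\ge y)\le Ce^{-cy^{2/q}}$.

**Lemma 2.2:** If $1\le j\le q$, $0\le s<t\le1$ and $\xi$ is $\mathcal F_s$-measurable, then

$$P\big(|M_t^{(j)}-\xi|\ge c(t-s)^{1-j\gamma}\mid\mathcal F_s\big)\ge c.$$

**Proof:** Given $\mathcal F_s$, the variable $M_t^{(j)}-\xi$ is a sum of chaoses of order at most $j$ in the noise on $(s,\infty)$. Its top kernel is the restriction of $\int_s^tb(v)z_v^{\otimes j}dv$ to $(s,\infty)^j$. Since $b$ has constant sign and $z_v\ge0$, scaling shows that this kernel has norm at least $c(t-s)^{1-j\gamma}$. Apply hypercontractivity and the Paley-Zygmund inequality conditionally. ∎

For an interval $\Delta=[s_1,s_2]\subset[0,1]$, let $M_t^{(j)}(\Delta)=M^{(j)}_{t\wedge s_2}-M^{(j)}_{t\wedge s_1}$ and

$$h_\Delta(x)=\frac{\cos\pi\gamma}{\pi}\big[(x-s_1)_+^{\gamma-1/2}-(x-s_2)_+^{\gamma-1/2}\big].$$

Then $\|h_\Delta\|=C(q,H)|\Delta|^\gamma$. The beta integral gives $\int z_s|h_\Delta|\,dx\le2$ and $\int z_sh_\Delta\,dx=1_\Delta(s)$ for almost every $s$. Write $G^\lambda$ for a functional $G$ evaluated at the noise shifted by $\lambda h_\Delta$. Contracting the kernel of $M_t$ with $h_\Delta$ gives

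$$\langle DM_t,h_\Delta\rangle=qM_t^{(q-1)}(\Delta),\qquad M_t^\lambda=M_t+\sum_{j<q}\binom qj\lambda^{q-j}M_t^{(j)}(\Delta).\tag{2.2}$$

By the Cameron-Martin formula and the Cauchy-Schwarz inequality,

$$EG\ge(EG^\lambda)^2\exp(-\lambda^2\|h_\Delta\|^2)\qquad\text{if }0\le G\le1.\tag{2.3}$$

## 3 Minimum $L_1$-norm Estimation

Let $\Theta$ be an interval, bounded or not, with $\theta_0$ in its interior. Let $\hat\theta_\varepsilon$ be any measurable minimizer over $\Theta$ of

$$S(\theta)=\int_0^1|X_t-x_0e^{\theta t}|\,dt.$$

As in Prakasa Rao (2025), its existence is assumed. The condition $x_0\ne0$ is necessary, since otherwise $S$ is constant.

Put $\hat\delta=\hat\theta_\varepsilon-\theta_0=\varepsilon u_\varepsilon$, $V_t=M_t/t$ and $\ell(t)=(e^{\hat\delta t}-1)/\hat\delta$, with $\ell(t)=t$ if $\hat\delta=0$. Let $\mu_\delta$ be the probability measure on $(0,1]$ with density proportional to $te^{(\theta_0+\delta)t}$. Write $\mu=\mu_0$ and let $w$ be its density. Note that $e^{-|\delta|}\le d\mu_\delta/d\mu\le e^{|\delta|}$.

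A continuous function $f$ on $(0,1]$ has a unique median $\operatorname{med}(f)$ under $\mu$. Indeed, the set where $f$ lies strictly between two distinct medians would be open, nonempty and $\mu$-null. The map $\operatorname{med}$ is monotone and commutes with the addition of constants. With $Y_t=x_0e^{\theta_0t}M_t$, the limit variable of Prakasa Rao (2025) is therefore

$$\zeta=\arg\min_u\int_0^1|Y_t-utx_0e^{\theta_0t}|\,dt=\arg\min_u\int|V_t-u|\,d\mu=\operatorname{med}(V).\tag{3.1}$$

Since $X_t=x_0e^{\theta_0t}(1+\varepsilon M_t)$, we have $S(\theta_0+\delta)=|x_0|\int_0^1e^{\theta_0t}|1+\varepsilon M_t-e^{\delta t}|\,dt$. At a minimizer the left derivative is nonpositive and the right derivative is nonnegative. Hence

$$\mu_{\hat\delta}(M\ge u_\varepsilon\ell)\ge\tfrac12,\qquad\mu_{\hat\delta}(M\le u_\varepsilon\ell)\ge\tfrac12.\tag{3.2}$$

The first inequality holds unless $\hat\theta_\varepsilon$ is the left endpoint of $\Theta$, and the second unless it is the right endpoint.

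Let $\bar w=\max w\ge1$ and $\kappa=1/(32\bar w)$. Let $a$ be the largest number in $(0,\frac12]$ with $\mu((0,a])\le\kappa$. Define

$$J=[a,1],\quad\nu=\mu(\cdot\mid J),\quad\bar M=\int M\,d\nu,\quad\Psi_0=\int M^2d\nu,\quad\Psi_1=\Psi_0-\bar M^2.$$

Fix $\delta_0\in(0,\kappa]$ such that $\theta_0\pm\delta_0$ are interior points of $\Theta$, and let $\Omega_\varepsilon=\{|\hat\delta|\le\delta_0\}$.

**Lemma 3.1:** Almost surely,

$$\min(|\hat\delta|,|\hat\delta|^{1/2})\le C\varepsilon K,\tag{3.3}$$

and $u_\varepsilon\to\zeta$. For $v=\zeta$, and on $\Omega_\varepsilon$ also for $v=u_\varepsilon$,

$$\tfrac a2|v|\le|\bar M|+2\Psi_1^{1/2}\le3\Psi_0^{1/2}\le3K,\qquad|\bar M|\le2|v|+2\Psi_1^{1/2}.\tag{3.4}$$

**Proof:** If $\hat\delta>0$, then $\mu_{\hat\delta}((0,a])\le\kappa$. By (3.2), some $t\ge a$ satisfies $\varepsilon M_t\ge e^{\hat\delta t}-1\ge a\hat\delta$.

If $\hat\delta<0$, put $s=1/\max(1,|\hat\delta|)$. Under $\mu_{\hat\delta}$, the density of $t/s$ is at most $Cxe^{-x}$. By (3.2), some $t\in[cs,Cs]\cap(0,1]$ satisfies $\varepsilon M_t\le e^{\hat\delta t}-1$. Thus $\min(1,|\hat\delta|)\le C\varepsilon Ks^{1/2}$. This proves (3.3).

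It follows that $u_\varepsilon$ stays bounded on each path as $\varepsilon\to0$. By (3.2) and Fatou's lemma, every limit point is a median of $V$, and so equals $\zeta$.

On $\Omega_\varepsilon$, both sets in (3.2) have $\nu$-measure at least $\frac12e^{-\kappa}-\kappa>\frac14$. By Chebyshev's inequality, each contains a point of $J$ at which $|M_t-\bar M|\le2\Psi_1^{1/2}$. Since $a/2\le\ell\le2$ on $J$, (3.4) follows. For $\zeta$, argue in the same way with $\ell(t)=t$. ∎

## 4 Consistency of the estimator

From now on, $G^\lambda$ refers to the shift associated with $\Delta_0=[a/2,a]$. Put $m_0=\int_{\Delta_0}b(s)ds\ne0$. By (2.2), $M_t^\lambda-M_t$ vanishes for $t\le a/2$ and does not depend on $t\in J$. Hence, almost surely,

$$\Psi_1^\lambda=\Psi_1,\qquad\lambda^{-q}M_t^\lambda\to m_0\ \text{ uniformly on }J\text{ as }\lambda\to\infty.\tag{4.1}$$

**Theorem 4.1:** For all $\varepsilon>0$ and $0<\delta\le\delta_0$,

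$$c\exp\{-C(\delta/\varepsilon)^{2/q}\}\le P(|\hat\theta_\varepsilon-\theta_0|>\delta)\le C\exp\{-c(\delta/\varepsilon)^{2/q}\}.$$

**Proof:** The upper bound follows from (3.3) and Lemma 2.1.

Let $G$ be the indicator of the event $\{|\bar M|-2\Psi_1^{1/2}>|m_0|\lambda^q/2\}$. By (4.1), there is a constant $\lambda_*$ such that $EG^\lambda\ge\frac12$ for $\lambda\ge\lambda_*$. Take $\lambda=\max\{\lambda_*,(4\delta/(\varepsilon|m_0|))^{1/q}\}$. By (3.4), $G=0$ whenever $|\hat\delta|\le\delta$. The lower bound now follows from (2.3). ∎

## 5 Asymptotic distribution of the estimator

**Theorem 5.1:** Let $q\ge1$, $H\in(\frac12,1)$ and $x_0\neq0$, and let $\theta_0$ be an interior point of the interval $\Theta$.

(i) The variable $u_\varepsilon$ converges almost surely to $\zeta$, and $\zeta$ has a density bounded by $Ce^{-c|u|^{2/q}}$.

(ii) For $0<\varepsilon\le1$ and $u\in R$,

$$P(u_\varepsilon\le u<\zeta)+P(\zeta\le u<u_\varepsilon)\le C\varepsilon e^{-c|u|^{1/q}}.$$

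In particular, the same bound holds for $|P(u_\varepsilon\le u)-P(\zeta\le u)|$.

(iii) For all sufficiently small $\varepsilon$, $\;c\varepsilon\le E|u_\varepsilon-\zeta|\le C\varepsilon$.

(iv) There is $\theta_*(q,H)<\infty$ such that, if $\theta_0\ge\theta_*(q,H)$, then for all sufficiently small $\varepsilon$,

$$\sup_u|P(u_\varepsilon\le u)-P(\zeta\le u)|\ge c\varepsilon.$$

Lemmas 5.1 to 5.3 lead to the upper bounds, and Lemmas 5.4 and 5.5 to the lower bounds. Fix a smooth nondecreasing function $\chi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.

**Lemma 5.1:** There is $h\in\bigcap_p\mathbb D^{1,p}(L^2(R))$ such that $\langle DV_t,h\rangle\ge1$ almost surely, for each $t\in(0,1]$.

**Proof:** Choose an integer $m$ with $m-(m+1)H>1$. For $j\ge1$, let $t_j=j^{-m}$, $\Delta_j=[t_{j+1},t_j]$ and $\tilde h_j=|\Delta_j|^{-H-\gamma}h_{\Delta_j}$. Then $\sum_jt_j\|\tilde h_j\|<\infty$. Put

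$$\xi_j(t)=\langle DM_t,\tilde h_j\rangle=q|\Delta_j|^{-H-\gamma}M_t^{(q-1)}(\Delta_j),\qquad\xi_j=\xi_j(1),\qquad\xi_j^*=\sup_t|\xi_j(t)|.$$

Thus $\xi_j(t)=0$ for $t\le t_{j+1}$, and $\xi_j(t)=\xi_j$ for $t\ge t_j$. Note that $1-(q-1)\gamma=H+\gamma$. Rescaling $\Delta_j$ to $[0,1]$ and using (2.1) and Lemma 2.1, we see that $\xi_j$ and $\xi_j^*$ are bounded in every $\mathbb D^{1,p}$, uniformly in $j$. Define

$$\Gamma_k=\Big(2+2^m(\xi_k^*)^2-\sum_{j=k+1}^{2k}\xi_j^2\Big)_+,\qquad R_0=1+\sum_{k\ge1}k\Gamma_k.$$

If $q\ge2$, apply Lemma 2.2 successively to $\Delta_{2k},\dots,\Delta_{k+1}$. The number of $j\in(k,2k]$ with $|\xi_j|\ge c$ stochastically dominates a binomial variable with parameters $k$ and $c$. If $q=1$, then $|\xi_j|\ge c$ for every $j$. In either case, $P(\Gamma_k>0)$ decays faster than any power of $k$. Since $D\Gamma_k=0$ on $\{\Gamma_k=0\}$, we have $\|\Gamma_k\|_{1,p}\le C_pkP(\Gamma_k>0)^{1/(2p)}$. Therefore $R_0$ belongs to every $\mathbb D^{1,p}$.

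If $k\ge R_0$, then $\Gamma_k\le1$, that is,

$$\sum_{j=k+1}^{2k}\xi_j^2\ge1+2^m(\xi_k^*)^2.\tag{5.1}$$

Set

$$h=(8R_0)^m\sum_{j\ge1}t_j\chi(j-R_0)\xi_j\tilde h_j.$$

The series converges absolutely in every $\mathbb D^{1,p}(L^2(R))$. For $t\in\Delta_k$,

$$(8R_0)^{-m}\langle DM_t,h\rangle=t_k\chi(k-R_0)\xi_k\xi_k(t)+\sum_{j>k}t_j\chi(j-R_0)\xi_j^2.$$

The terms with indices $k,\dots,2k$ sum to at least

$$t_k\chi(k-R_0)\Big(2^{-m}\sum_{j=k+1}^{2k}\xi_j^2-(\xi_k^*)^2\Big),$$

which is nonnegative by (5.1). All later terms are nonnegative. Let $l=\lceil2k+R_0\rceil\le4kR_0$. By (5.1), the terms with $l<j\le2l$ sum to at least $(2l)^{-m}\ge(8R_0)^{-m}t$. Hence $\langle DM_t,h\rangle\ge t$. ∎

We now introduce the time changes. The functions $e_0=1$ and $e_k(t)=\sqrt2\cos(k\pi\nu([a,t]))$, $k\ge1$, form an orthonormal basis of $L^2(\nu)$. For $k\ge1$, let

$$\psi_k(t)=\frac1{w(t)}\int_a^te_k\,d\mu\quad(t\in J),\qquad\psi_k=0\text{ off }J.$$

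These functions vanish at $a$ and $1$. They are bounded and Lipschitz on $R$, uniformly in $k$, and $(\psi_kw)'=e_kw$ on $J$.

Fix $k$, and for small $\rho$ put $\phi(x)=x+\rho\psi_k(x)$. The operator $Uf=\sqrt{\phi'}\,(f\circ\phi)$ is orthogonal on $L^2(R)$, so $W\circ U$ has the same law as $W$. Let $T_\rho G$ be the functional $G$ evaluated at $W\circ U$, and define

$$L_kG=\lim_{\rho\to0}\rho^{-1}(T_\rho G-G)$$

whenever the limit exists in every $L^p$. Then $EL_kG=0$. By Taylor's formula, $L_k$ obeys the chain rule for smooth functions whose derivatives grow polynomially.

The substitution $s\mapsto\phi(s)$ gives

$$T_\rho M_{\phi(t)}=I_q^W\Big(\int_0^tb(s)\omega_\rho(s,\cdot)z_s^{\otimes q}ds\Big),$$

$$\omega_\rho(s,x)=e^{-\theta_0\rho\psi_k(s)}\phi'(s)\prod_{i=1}^q\Big(\frac{\phi(s)-\phi(x_i)}{s-x_i}\Big)^{-1/2-\gamma}\phi'(x_i)^{1/2}.$$

Uniformly in $s$ and $x_i<s$, we have $\omega_\rho=1+\rho\dot\omega+O(\rho^2)$, with $\dot\omega$ bounded uniformly in $k$. Also $\omega_\rho=1$ for $s<a$. Because $z_s\ge0$ and $b$ has constant sign, a bounded factor in the kernel changes the estimate (2.1) only by a constant. Thus $T_\rho V_t=V_t$ for $t\le a$, and

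$$T_\rho V_{\phi(t)}=V_t+\rho N_k(t)+O(\rho^2),\qquad N_k(t)=\frac1t\Big[I_q^W\Big(\int_a^tb\,\dot\omega\,z_s^{\otimes q}ds\Big)-\psi_k(t)V_t\Big],$$

in every $L^p$, uniformly in $t\in J$. Moreover $N_k(a)=0$ and $\|N_k(t)-N_k(s)\|_2\le C|t-s|^H$. By Lemma 2.1, $N_k^*=\sup_J|N_k|$ is bounded in every $\mathbb D^{1,p}$, uniformly in $k$.

Let $f(t,v)$ be smooth with polynomially growing derivatives. Changing variables by $\phi$ and differentiating at $\rho=0$, we obtain

$$L_k\int_Jf(t,V_t)\,d\mu=\int_J\big[e_kf+\psi_k\partial_tf+N_k\partial_vf\big](t,V_t)\,d\mu.\tag{5.2}$$

Let $\mathcal A$ consist of the smooth functions, with polynomially growing derivatives, of finitely many such integrals. For $G\in\mathcal A$, the norms $|G|_p=\|G\|_{1,p}+\sup_k\|L_kG\|_p$ are finite.

**Lemma 5.2:** Let $g,\Phi:R\to[0,1]$ be smooth and nondecreasing, with compactly supported derivatives. Put

$$F=\int g(V)\,d\mu,\qquad\Lambda=\int g'(V)\,d\mu,\qquad g_k=\int e_kg(V)\,d\nu.$$

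For $G\in\mathcal A$ and $k\ge1$,

$$E[|G|\Phi'(F)\Lambda]+|E[Gg_k\Phi'(F)]|\le C|G|_4,$$

where $C$ does not depend on $g,\Phi,G$ or $k$.

**Proof:** Lemma 5.1 gives $\langle DF,h\rangle\ge\Lambda$. Hence, for every nonnegative $\tilde G\in\bigcap_p\mathbb D^{1,p}$,

$$E[\tilde G\Phi'(F)\Lambda]\le E[\tilde G\langle D\Phi(F),h\rangle]=E\big[\Phi(F)(\tilde GD^*h-\langle D\tilde G,h\rangle)\big]\le C\|\tilde G\|_{1,2}.\tag{5.3}$$

Taking $\tilde G=|G|$ bounds the first term.

The contribution of $(0,a]$ to $F$ is invariant under $T_\rho$. So (5.2) gives $|L_kF-\mu(J)g_k|\le N_k^*\Lambda$. Since $EL_k(G\Phi(F))=0$,

$$\mu(J)\,|E[Gg_k\Phi'(F)]|\le E|L_kG|+E[|G|N_k^*\Phi'(F)\Lambda].$$

Apply (5.3) with $\tilde G=|G|N_k^*$. ∎

The central estimate bounds the probability that a given level $u$ is an approximate median. Let

$$A(u,r)=\big\{\mu(V\ge u-r)\ge\tfrac12-r,\quad\mu(V\le u+r)\ge\tfrac12-r\big\}.$$

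**Lemma 5.3:** For $\Psi\in\{\Psi_0,\Psi_1\}$, $u,y\in R$ and $r>0$,

$$P(A(u,r),\ \Psi\ge y)\le Cr\,P(\Psi\ge y-1)^{1/16}.$$

**Proof:** All constants below are uniform in $u,y,r$.

*Step 1: cutoffs.* Put

$$\alpha_k=\int e_kV\,d\nu,\qquad\sigma_n=\sum_{k>n}\alpha_k^2=\int V^2d\nu-\sum_{k=0}^n\alpha_k^2,\qquad\beta=\int\frac{(V-u)^2}{1+(V-u)^2}\,d\nu.$$

These variables belong to $\mathcal A$. By (5.2), $|\alpha_k|_p\le C_p(k+1)$, $|\sigma_n|_p\le C_pn^3$ and $|\beta|_p\le C_p$.

On $J$, the function $V$ is $\frac12$-Hölder with constant $CK$, both in $t$ and in the variable $\nu([a,t])$. By Jackson's theorem, it is uniformly within $CKn^{-1/2}$ of the span of $e_0,\dots,e_n$. Thus $\sigma_n\le CK^2/n$.

Divide $J$ into $n$ equal intervals and apply Lemma 2.2 successively. With probability at least $1-(1-c)^n$, some division point $s$ satisfies $|V_s-u|\ge c/n$. If also $K\le n$, then $|V-u|\ge c/(2n)$ on an interval of length $c'n^{-4}$, and so $\beta\ge c''n^{-6}$. Hence $P(\beta\le x)\le C_px^p$ for all $x>0$ and $p\geq1$. The cutoffs

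$$Q_n=\chi(n^{1/8}\beta-1)\,\chi(2-n^{1/2}\sigma_n)$$

therefore satisfy

$$P(Q_n\ne1)\le C_pn^{-p}\quad\text{for every }p.\tag{5.4}$$

Fix an integer $n_0\ge24$ such that $\frac14n^{-1/8}-4/n-\sqrt2n^{-1/4}\ge1/n$ for all $n\ge n_0$. The lemma is trivial for $r>1/n_0$. Assume $r\le1/n_0$ and let $n_1=\lfloor1/r\rfloor$.

*Step 2: smoothing.* For $|v-u|\le2r$, take $g(x)=\chi((x-v)/r)$ in Lemma 5.2, and write $F_v,\Lambda_v$ for $F,\Lambda$. Then $dF_v/dv=-\Lambda_v$. Choose $\Phi$ so that $\Phi'$ is supported in $[\frac12-3r,\frac12+3r]$, is at most $1/(6r)$, and equals $1/(6r)$ on $[\frac12-2r,\frac12+2r]$.

On $A(u,r)$, we have $F_{u-2r}\ge\frac12-r$ and $F_{u+r}\le\frac12+r$. So $|F_{v_0}-\frac12|\le r$ for some $v_0\in[u-2r,u+r]$. As $v$ runs over $[v_0,v_0+r]$, either $F_v$ stays in $[\frac12-2r,\frac12+2r]$ or it travels a distance at least $r$ inside that interval. In both cases

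$$\int_{u-2r}^{u+2r}\Phi'(F_v)(1+\Lambda_v)\,dv\ge\tfrac16\qquad\text{on }A(u,r).\tag{5.5}$$

*Step 3: nondegeneracy.* Suppose that $\Phi'(F_v)>0$ and $Q_n>0$, where $n_0\le n\le n_1$. Since $|g_0-F_v|\le\kappa$, we have $g_0\in[\frac14,\frac34]$. Also $g(x)=1_{\{x>u\}}$ when $|x-u|>3r$. Hence $(g(x)-g_0)(x-u)\ge\frac14|x-u|-4r$ for all $x$. Parseval's identity and the bound $\sum_kg_k^2\le1$ give

$$\sum_{k=1}^n\alpha_kg_k\ge\int(g(V)-g_0)(V-u)\,d\nu-\sigma_n^{1/2}\ge\frac\beta4-4r-\sigma_n^{1/2}\ge\frac1n.\tag{5.6}$$

*Step 4: summation.* For $n_0\le n\le n_1$, let

$$G_n=\chi(\Psi-y+1)\,Q_n(1-Q_{n-1}),$$

with $Q_{n_0-1}$ replaced by $0$. Since $Q_n(1-Q_{n-1})\ge Q_n-Q_{n-1}$, we have $\sum_nG_n\ge1$ on $\{\Psi\ge y,\ Q_{n_1}=1\}$.

The derivative $\chi'$ vanishes wherever $\chi$ equals $0$ or $1$. Thus $G_n$, $DG_n$ and all $L_kG_n$ vanish off the event $\{\Psi\ge y-1,\ Q_{n-1}\ne1\}$. The norms $|G_n|_8$ and $|G_n\alpha_k|_8$, $k\le n$, grow at most polynomially in $n$. By (5.6), Lemma 5.2, Hölder's inequality and (5.4),

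$$\begin{aligned}E[G_n\Phi'(F_v)(1+\Lambda_v)]&\le n\sum_{k=1}^nE[G_n\alpha_kg_k\Phi'(F_v)]+C|G_n|_4\\&\le Cn^C\,P(\Psi\ge y-1,\ Q_{n-1}\ne1)^{1/8}\\&\le Cn^{-2}P(\Psi\ge y-1)^{1/16}.\end{aligned}$$

Sum over $n$, integrate over $v$ and use (5.5). This gives the required bound on the event $\{Q_{n_1}=1\}$. Finally, $P(\Psi\ge y,\ Q_{n_1}\ne1)\le CrP(\Psi\ge y)^{1/2}$ by (5.4) and the Cauchy-Schwarz inequality. ∎

For the lower bounds, put $\eta=(\kappa/(5\bar w))^2$.

**Lemma 5.4:** On $\Omega_\varepsilon\cap\{\Psi_1\le\eta^2u_\varepsilon^2\}$,

$$u_\varepsilon\le\operatorname{med}\big(V_t-\varepsilon u_\varepsilon^2t/3\big)\le\zeta.$$

**Proof:** Write $v=u_\varepsilon$ and $B=\{t:M_t\ge v\ell(t)\}$. Since $e^x\ge1+x+x^2/3$ for $|x|\le1$, we have $V_t-\varepsilon v^2t/3\ge v$ on $B$. It is therefore enough to show that $\mu(B)\ge\frac12$. For $v=0$, this is (3.2).

Suppose that $v\ne0$ and $\mu(B)<\frac12$. The set $B_0=\{t:\bar M\ge v\ell(t)\}$ is an initial interval of $(0,1]$ if $v>0$, and a final interval if $v<0$. On $B\triangle B_0$, we have $|v\ell-\bar M|\le|M-\bar M|$. Using Chebyshev's inequality and $\ell'\ge\frac12$,

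$$\begin{aligned}\mu(B\triangle B_0)&\le\kappa+\nu\big(|M-\bar M|>\eta^{1/2}|v|\big)+\mu\big(|\ell-\bar M/v|\le\eta^{1/2}\big)\\&\le\kappa+\eta+4\bar w\eta^{1/2}\le2\kappa.\end{aligned}$$

By (3.2), $\mu(B)\ge\frac12e^{-\kappa}$. Hence $p=\mu(B_0)\in[\frac14,\frac34]$. Since $w\le\bar w$,

$$\operatorname{sgn}(v)\operatorname{Cov}_\mu(1_{B_0},t)=-\iint_{B_0\times B_0^c}|t-s|\,d\mu\,d\mu\le-\frac{p(1-p)}{2\bar w}\le-3\kappa.$$

It follows that $\operatorname{sgn}(v)\operatorname{Cov}_\mu(1_B,t)\le-\kappa$. The function $\delta\mapsto\mu_\delta(B)$ has derivative $\operatorname{Cov}_\mu(1_B,t)$ at $0$, and its second derivative is bounded by $1$. As $|\hat\delta|\le\kappa$,

$$\mu_{\hat\delta}(B)\le\mu(B)-\kappa|\hat\delta|+\hat\delta^2/2<\tfrac12.$$

This contradicts (3.2). ∎

**Lemma 5.5:** Let

$$\Xi=\liminf_{s\downarrow0}\frac{\zeta-\operatorname{med}(V_t-st)}s\in[0,1],\qquad\mathcal G_y=\{|\zeta|>y,\ \Psi_1<\eta^2\zeta^2\}.$$

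For all large $y$,

$$E[\Xi1_{\mathcal G_y}]\ge ce^{-C_*y^{2/q}},\qquad C_*=4a^{-2}\|h_{\Delta_0}\|^2(2/|m_0|)^{2/q}.$$

**Proof:** Put $\lambda_0=(2y/|m_0|)^{1/q}$ and $\lambda_1=2\lambda_0/a$. Since $\mu(J)>\frac12$, the median $\zeta^\lambda$ lies between the minimum and the maximum of $V^\lambda$ on $J$. By (4.1), all limit points of $|\zeta^\lambda|/(|m_0|\lambda^q)$, as $\lambda\to\infty$, lie in $[1,1/a]$.

Combine this with (2.2), and recall that $V^\lambda_t=V_t$ for $t\le a/2$. For large $y$, with probability at least $\frac12$, the following hold for all $\lambda\in[\lambda_0,\lambda_1]$ and $t\in(0,1]$:

$$(1_{\mathcal G_y})^\lambda=1,\qquad|\partial_\lambda V_t^\lambda|\le C\lambda_0^{q-1}t,\qquad|\zeta^{\lambda_1}-\zeta^{\lambda_0}|\ge|m_0|\lambda_0^q.$$

On this event, $\lambda\mapsto\zeta^\lambda$ is Lipschitz on $[\lambda_0,\lambda_1]$. For interior $\lambda$ and small $s>0$, monotonicity of the median gives

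$$\zeta^\lambda-\zeta^{\lambda\pm s}\le\zeta^\lambda-\operatorname{med}\big(V_t^\lambda-C\lambda_0^{q-1}st\big).$$

Hence $|d\zeta^\lambda/d\lambda|\le C\lambda_0^{q-1}\Xi^\lambda$ almost everywhere, and $\int_{\lambda_0}^{\lambda_1}(\Xi1_{\mathcal G_y})^\lambda d\lambda\ge c\lambda_0$. By Fubini's theorem, $E(\Xi1_{\mathcal G_y})^\lambda\ge c$ for some $\lambda\in[\lambda_0,\lambda_1]$. Now apply (2.3). ∎

**Proof of Theorem 5.1:** (i) The convergence was proved in Lemma 3.1. If $|\zeta-u|\le r\le1$, then $A(u,r)$ occurs, and $\Psi_0\ge c(|u|-1)_+^2$ by (3.4). Since $\Psi_0\le K^2$, Lemmas 5.3 and 2.1 give

$$P(|\zeta-u|\le r)\le Cre^{-c|u|^{2/q}}.$$

This proves the assertion about the density.

(ii) Let $\mathcal B_u=\{u_\varepsilon\le u<\zeta\}\cup\{\zeta\le u<u_\varepsilon\}$ and $\bar u=\max(|u_\varepsilon|,|\zeta|)$. For $n\geq1$, consider the event $\Omega_\varepsilon\cap\{n-1\le\bar u<n\}$ and put $r=2\varepsilon n^2$. On this event, $|u_\varepsilon\ell(t)/t-u_\varepsilon|\le r$ and $\frac12e^{-|\hat\delta|}\ge\frac12-r$.

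By (3.2), the inequalities defining $A(\cdot,r)$ hold at the level $u_\varepsilon$. They also hold at $\zeta$, and hence at every level between the two. On $\mathcal B_u$, we also have $|u|\le\bar u$. By (3.4) and Lemma 5.3,

$$P(\mathcal B_u\cap\Omega_\varepsilon)\le C\varepsilon\sum_{n>|u|}n^2P\big(\Psi_0\ge(a(n-1)/6)^2-1\big)^{1/16}\le C\varepsilon e^{-c|u|^{2/q}}.\tag{5.7}$$

Off $\Omega_\varepsilon$, (3.3) and (3.4) give $K\ge c/\varepsilon$ and $\bar u\le CK^2$. Therefore

$$P(\mathcal B_u\setminus\Omega_\varepsilon)\le C\exp(-c\varepsilon^{-2/q}-c|u|^{1/q}).\tag{5.8}$$

These two estimates prove (ii).

(iii) Since $E|u_\varepsilon-\zeta|=\int P(\mathcal B_u)\,du$, the upper bound follows from (ii).

On $\mathcal G_y$, Lemma 5.4 applies for all small $\varepsilon$, because $u_\varepsilon\to\zeta$. It gives $\liminf_{\varepsilon\to0}\varepsilon^{-1}(\zeta-u_\varepsilon)\ge\zeta^2\Xi/3$. By Fatou's lemma and Lemma 5.5, for all large $y$,

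$$\liminf_{\varepsilon\to0}\frac1\varepsilon\int_{|u|>y}P(u_\varepsilon\le u<\zeta)\,du\ge ce^{-C_*y^{2/q}}.\tag{5.9}$$

This proves the lower bound.

(iv) In this part, $c_0$ and $C_0$ denote constants depending only on $q$ and $H$. For large $\theta_0$, we have $\bar w\le2\theta_0$ and $\mu((0,\frac12])\le\bar we^{-\theta_0/2}$. Hence

$$a=\tfrac12,\qquad\eta\ge c_0\theta_0^{-4},\qquad C_*\le C_0\big(|x_0|\theta_0e^{\theta_0/4}\big)^{2/q}.$$

Since $\Psi_1^{1/2}\le\sup_J|M_t-M_a|$, (2.1) and Lemma 2.1 give

$$P(\Psi_1\ge x^2)\le C_0\exp\big\{-c_0(|x_0|e^{\theta_0/2}x)^{2/q}\big\},\qquad x>0.$$

On $\Omega_\varepsilon\cap\{\zeta<u_\varepsilon\}$, Lemma 5.4 forces $|u_\varepsilon|<\Psi_1^{1/2}/\eta$. Then (3.4) gives $\bar u\le24\Psi_1^{1/2}/\eta$. Repeat the proof of (5.7) with $\Psi_1$ in place of $\Psi_0$, and use (5.8). This yields

$$\limsup_{\varepsilon\to0}\frac1\varepsilon\int_{|u|>y}P(\zeta\le u<u_\varepsilon)\,du\le Ce^{-c_*y^{2/q}},\qquad c_*=c_0\big(|x_0|\theta_0^{-4}e^{\theta_0/2}\big)^{2/q}.\tag{5.10}$$

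We have $c_*>C_*$ once $\theta_0$ exceeds a number $\theta_*(q,H)$. For such $\theta_0$, fix $y$ so large that the right side of (5.9) exceeds that of (5.10). Subtracting,

$$\liminf_{\varepsilon\to0}\frac1\varepsilon\int_{|u|>y}\big[P(u_\varepsilon\le u)-P(\zeta\le u)\big]\,du>0.$$

By (ii), this remains true with the integral restricted to $y<|u|<y'$, for some finite $y'$. This proves (iv). ∎

**Remarks:** Integrating (ii) against $p|u|^{p-1}$ gives, for every $p\ge1$,

$$E|\hat\theta_\varepsilon-\theta_0|^p=\varepsilon^pE|\zeta|^p+O(\varepsilon^{p+1}).$$

Part (iii) shows that the remainder $\hat\theta_\varepsilon-\theta_0-\varepsilon\zeta$ has exact order $\varepsilon^2$ in mean for every $\theta_0$. The matching lower bound for the Kolmogorov distance is proved here only for large $\theta_0$, and we do not know whether it holds for all $\theta_0$.
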